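\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ic}{\mathcal I}
\newcommand{\ac}{\mathcal A}
\newcommand{\bc}{\mathcal B}
\newcommand{\cc}{\mathcal C}
\newcommand{\ec}{\mathcal E}
\newcommand{\kc}{\mathcal K}
\newcommand{\MI}{\mathsf I}
\newcommand{\vH}{\vec H}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{^{(n)}}

\title{On the rigidity of typically encoded multivariate sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A typical coordinate-wise encoding of a source with the asymptotic equipartition property (AEP) turns its entropy profile into a convolution with a modular polymatroid. We ask whether any other profile can be produced from every source with a given profile. We show that a typical encoding into growing alphabets leaves no exceptional encodings behind, provided that the information lost in each encoded coordinate tends to infinity, however slowly. Namely, up to a sublinear error, the profile of \emph{every} further encoding is an average of convolutions, with independent rates distributed as the information functions of the outputs. It follows that, for every almost entropic $h$ in any dimension, the profiles obtainable from all AEP sources with profile $h$ are exactly the averages of convolutions over independent rates. They are exactly the convolutions if the output must have AEP too. For ergodic processes with a profile interior to the almost entropic cone, the answer is the convex hull of the convolutions when one coordinate is encoded or when there are only two coordinates. The results rest on a non-asymptotic bound whose dependence on the lost information is optimal.
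\end{abstract}

\maketitle

\section{Introduction}

Matúš \cite{Ma07} proved that the closure of the entropy region is closed under convolution with modular polymatroids. He obtained the convolution by encoding the coordinates of a memoryless source separately and at random. The operation has become a basic tool in the study of the region, see \cite{MC16}. After the bivariate case was treated in \cite{MK10}, Kupsa \cite{Ku19} showed that nothing is needed from the source except the asymptotic equipartition property (AEP). If such a source has entropy profile $h$, then all but a doubly exponentially small proportion of the encodings with rates $b$ produce a profile close to the convolution $h*b$.

The exceptional encodings are rare, but they are important. They extract common information \cite{GK73}, and they compute the sum of two sources below the Slepian--Wolf rates \cite{KM79}. Describing the profiles that they produce from a given source is a form of the entropy characterization problem \cite[Chapter 15]{CK11}, which is open in general. The convolution differs from these constructions in that it is available whatever the source is. This suggests a converse question.

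\begin{quote}
\emph{Which profiles can be produced, by encodings tailored to the source, from every AEP source with profile $h$? Is there anything besides convolution?}
\end{quote}

We answer it for any number of coordinates and every $h$, also when only some coordinates are encoded (Theorem \ref{thm:universal}). Each encoder can choose its rate at random, independently of the others, and nothing more can be guaranteed. If the output has to satisfy AEP, only the convolutions remain.

The reason is a property of typical encodings. Suppose that a typical encoding $f$ is slightly lossy in each encoded coordinate. Then $f(X)$ has no exceptional encodings at all: for every $g$, the profile of $g(f(X))$ is given, up to a small error, by an explicit formula in its one-dimensional marginals (Theorems \ref{thm:oneshot} and \ref{thm:asymptotic}). A loss of $d$ nats brings the relative error down to order $e^{-d/2}$, and this order is optimal. A sublinear loss does not change the limiting profile, so every AEP source is within sublinear entropy distance of a source without exceptional encodings.

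Ergodic processes also allow time sharing. For profiles in the interior of the almost entropic cone, we prove that this is the only addition when a single coordinate is encoded, or when there are two coordinates (Theorem \ref{thm:ergodic}). With four encoded coordinates there can be more, and we do not determine the answer for ergodic processes in general.

The closest earlier results that we know concern pairs. Pairs whose mutual information is as hard to extract as their profile allows were constructed for Kolmogorov complexity in \cite{CMRSV02}. Matveev and Romashchenko \cite{MR26} study the extensions of a pair by one auxiliary variable, whose profiles lie between two polyhedra determined by the profile of the pair. Our results for two coordinates and one encoder are close in spirit to these. The new points are the arbitrary dimension, the simultaneous action of several encoders, and the fact that a typical encoding turns any AEP source into an extremal one.

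Using a doubly exponential estimate to pay for a large union bound is a classical idea, see for instance \cite{AC98}. The estimate $\exp(-e^{\delta n})$ of \cite{Ku19} does not suffice here. Its exponent $\delta$ tends to zero with the permitted error, while there are about $\exp(e^{n\max b_i})$ second encodings. We reveal a random encoding one point at a time, and we treat the coordinates in the order of their alphabet sizes.

\section{Random rates and the defect of a random vector}
\label{sec:defect}

We mostly use the notation of \cite{Ku19}. Logarithms are natural, and all variables whose entropy is taken have finitely many values. The information function of $X$ is regarded as the random variable $\ic_X=-\ln\PP_X(X)$. Its mean is $H(X)$, and its mean fluctuation is $M(X)=\EE|\ic_X-H(X)|$. Mutual information is denoted by $\MI$. Since $\ln^+t\le t$, every probability $Q$ on the range of $X$ satisfies
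\begin{equation}\label{eq:elementary}
\EE\ln^+\frac{Q(X)}{\PP_X(X)}\le1.
\end{equation}

Fix $1\le\ell\le k$. Let $\hat k=\{1,\dots,k\}$ and let $\tilde k$ be its power set. For $X=(X_i)_{i\le k}$ put
$$\vH(X)=(H(X_I))_{I\in\tilde k},\qquad M'(X)=\max_{I\in\tilde k}M(X_I).$$
Points of the form $\vH(X)$ are \emph{entropic}, and their limits are \emph{almost entropic}. The latter form a convex cone. The norm on $\RR^{\tilde k}$ is the maximum norm. An \emph{encoding} is a family of maps $g=(g_i)_{i\le\ell}$, which acts by
$$g(X)=(g_1(X_1),\dots,g_\ell(X_\ell),X_{\ell+1},\dots,X_k).$$

The convolution of $u\in\RR^{\tilde k}$ with a vector of rates $b\in[0,\infty)^\ell$ is
$$(u*b)_I=\min_{J\subset I\cap\hat\ell}\Big(u_{I\setminus J}+\sum_{j\in J}b_j\Big).$$
It is non-decreasing in $b$, and the definition gives
\begin{equation}\label{eq:conv}
\|u*b-u'*b'\|\le\|u-u'\|+\sum_i|b_i-b'_i|,\qquad (u*b)*b'=u*(b\wedge b'),
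\end{equation}
where $\wedge$ is the coordinate-wise minimum. For a polymatroid $h$, subadditivity gives $h*(h_1,\dots,h_\ell)=h$. Hence $h*b$ does not change when $b_i$ is replaced by $\min(b_i,h_i)$.

Let $Y$ be a random vector and $g$ an encoding. Let $\beta^g=(\beta^g_1,\dots,\beta^g_\ell)$ have \emph{independent} coordinates, with $\beta^g_i$ distributed as $\ic_{g_i(Y_i)}$. We define the \emph{defect} of $Y$ by
$$\Delta(Y)=\max_g\big\|\vH(g(Y))-\EE[\vH(Y)*\beta^g]\big\|.$$
The maximum is over all encodings, into any alphabets. By \eqref{eq:conv}, every output $Z=g(Y)$ satisfies
\begin{equation}\label{eq:flat}
\big\|\vH(Z)-\vH(Y)*(H(Z_1),\dots,H(Z_\ell))\big\|\le\Delta(Y)+\sum_{i\le\ell}M(Z_i).
\end{equation}

The defect can be comparable to the entropy. For example, let $Y_1=Y_2$ be uniform on $N^2$ points, and let $g_1=g_2$ map them evenly onto $N$ points. The joint entropy of the output is $\ln N$, while the convolution gives $2\ln N$.

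\section{Typical encodings of one random vector}

Let $X_i$ take values in a finite set $\ac_i$, and let $\bc_1,\dots,\bc_\ell$ be finite output alphabets. Denote by $\ec_\ell$ the set of all encodings $f$ with $f_i:\ac_i\to\bc_i$. Put
$$\ln|\bc|=(\ln|\bc_i|)_{i\le\ell},\qquad L=1+\max_i\ln|\bc_i|,\qquad N=\min_i|\bc_i|.$$

\begin{thm}\label{thm:oneshot}
There is a constant $C$, depending only on $k$, with the following property. Let $0<\eps\le1$ and suppose that
\begin{equation}\label{eq:lossy}
\PP\big(\ic_{X_i}<\ln|\bc_i|+2\ln(1/\eps)\big)\le\eps,\qquad i\le\ell.
\end{equation}
Then, for a proportion at least $1-Ce^{-N}$ of the encodings $f\in\ec_\ell$, each of the numbers
$$\Delta(f(X)),\qquad M'(f(X)),\qquad\big\|\vH(f(X))-\vH(X)*\ln|\bc|\big\|$$
is at most $C(\eps L+M'(X)+1)$.
\end{thm}

All the theorems are proved in Section \ref{sec:proofs}. The last two numbers are the ones estimated in \cite{Ku19}; our subject is the first. Condition \eqref{eq:lossy} says that the encoding of each coordinate loses at least $2\ln(1/\eps)$ nats, except with probability $\eps$. This loss does not depend on the size of the alphabets. Proposition \ref{pro:sharp} shows that the term $\eps L$ has the right order.

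\section{Asymptotic scheme and reachable profiles}

A \emph{source with profile $h$} is a sequence of random vectors $X\un=(X\un_i)_{i\le k}$ such that
$$\vH(X\un)/n\to h,\qquad M'(X\un)/n\to0.$$
This is the form of AEP used in \cite[Section 4]{Ku19}. The profiles of sources are exactly the almost entropic points. Indeed, these points form a closed cone, independent copies realize each entropic point, and a diagonal argument realizes the limits. We call a source \emph{rigid} if $\Delta(X\un)/n\to0$.

\begin{thm}\label{thm:asymptotic}
Let $(X\un)$ be a source with profile $h$. Suppose that, for $i\le\ell$, $\frac1n\ln|\bc_i\un|\to b_i<\infty$ and
\begin{equation}\label{eq:lossyn}
\ic_{X_i\un}-\ln|\bc_i\un|\to\infty\quad\text{in probability}.
\end{equation}
Then there are $\delta_n\to0$ such that, for large $n$, the proportion of the encodings $f$ into $(\bc\un_i)_{i\le\ell}$ that satisfy
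$$\frac{\Delta(f(X\un))}n\le\delta_n,\qquad\frac{M'(f(X\un))}n\le\delta_n,\qquad\Big\|\frac{\vH(f(X\un))}n-h*b\Big\|\le\delta_n$$
is at least $1-C\exp(-\min_i|\bc_i\un|)$.
\end{thm}

By Markov's inequality, \eqref{eq:lossyn} holds whenever
\begin{equation}\label{eq:sufficient}
\frac{H(X_i\un)-\ln|\bc_i\un|}{M(X_i\un)+1}\to\infty.
\end{equation}
In particular, it holds if $b_i<h_i$. It can also hold with $b_i=h_i$, and then the profile does not change.

\begin{cor}\label{cor:dense}
For every source $(X\un)$ there is a rigid source $(Y\un)$ with the same profile, defined on extensions of the probability spaces, such that $Y_i\un=X_i\un$ for $i>\ell$ and
$$H(Y_i\un|X_i\un)+H(X_i\un|Y_i\un)=o(n),\qquad i\le\ell.$$
\end{cor}

\begin{proof}
Put
\begin{equation}\label{eq:sigma}
\sigma_n=\sqrt{n(M'(X\un)+1)}.
\end{equation}
Then $\sigma_n=o(n)$ and $\sigma_n/(M'(X\un)+1)\to\infty$. Append to each $X_i\un$, $i\le\ell$, its own independent variable, uniform on $\lceil e^{2\sigma_n}\rceil$ points. This changes neither $M'$ nor the profile $h$. The enlarged source satisfies \eqref{eq:sufficient} with $|\bc_i\un|=\lceil\exp(H(X_i\un)+\sigma_n)\rceil$. These sizes tend to infinity, and $b_i=h_i$. Theorem \ref{thm:asymptotic} therefore provides a rigid output $(Y\un)$ with profile $h*b=h$. Finally, $H(Y_i\un|X_i\un)\le2\sigma_n+1$ and $H(X_i\un)-H(Y_i\un)=o(n)$.
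\end{proof}

A point $w$ is \emph{reachable} from a source if $\vH(g\un(X\un))/n\to w$ for some encodings $g\un$. It is \emph{reachable with AEP} if the encodings can be chosen so that also $M'(g\un(X\un))/n\to0$. Put
$$\cc(h)=\big\{\EE[h*\beta]\ :\ \beta_1,\dots,\beta_\ell\text{ independent},\ 0\le\beta_i\le h_i\big\}.$$
This set is compact, because it is a continuous image of a product of weakly compact sets of probability measures.

\begin{thm}\label{thm:universal}
Let $1\le\ell\le k$ and let $h$ be almost entropic.
\begin{itemize}
\item[(a)] From every source with profile $h$, all points of $\cc(h)$ are reachable, and all convolutions $h*b$ are reachable with AEP.
\item[(b)] From a rigid source with profile $h$, only the points of $\cc(h)$ are reachable, and only the convolutions are reachable with AEP.
\end{itemize}
Consequently, $w$ is reachable from every source with profile $h$ if and only if $w\in\cc(h)$. It is reachable with AEP from every such source if and only if $w=h*b$ for some $b$.
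\end{thm}

The second half of (a) is due to Kupsa \cite{Ku19}.

As an example, take $k=3$, $\ell=2$ and the source of Körner and Marton \cite{KM79}. Here $X_1$ is a fair bit, $X_3$ is an independent bit of entropy $a\in(0,\ln2)$, and $X_2=X_1\oplus X_3$. Linear encodings of the first two coordinates, of total rate $2a$, asymptotically determine the third. On the other hand, for $b_i\le\ln2$,
$$(h*b)_{12}=\min(\ln2+a,\ b_1+b_2),\qquad(h*b)_{123}=\min(\ln2+a,\ a+b_1+b_2).$$
Thus a point $w\in\cc(h)$ with $w_{12}=w_{123}$ has $w_1+w_2\ge\ln2+a$. Now apply to the first two coordinates a typical encoding that shortens $n$ bits to $n-\lceil\ln\ln n\rceil$ bits. The limiting profile stays the same, but the third coordinate can no longer be determined below the full Slepian--Wolf rate $\ln2+a$.

\section{Profiles reachable from ergodic processes}

A stationary ergodic process with a finite alphabet gives a source, formed by its first $n$ symbols. This is the $L^1$ form of the Shannon--McMillan theorem \cite{Gr11}. The profile consists of the entropy rates. Put
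$$\kc(h)=\operatorname{conv}\{h*b\ :\ b\in[0,\infty)^\ell\}.$$
This compact set consists of the points $\EE[h*\beta]$ where the rates may be dependent. Time sharing makes such rates available.

\begin{pro}\label{pro:timesharing}
Every point of $\kc(h)$ is reachable with AEP from every stationary ergodic process with profile $h$.
\end{pro}

\begin{proof}
Let $w=\sum_j\lambda_j\,h*b^j$ be a finite convex combination with $\lambda_j>0$. Cut the time interval into blocks of lengths $n_j=\lambda_jn+O(1)$. Encode the $j$th block so as to reach $h*b^j$ with AEP. Call its output $Z^j$, and let $Z$ be the combined output.

The variable $\sum_j\ic_{Z^j_I}-\ic_{Z_I}$ is the log-likelihood ratio of the law of $Z_I$ to the product of the laws of the $Z^j_I$. By data processing, its mean is at most $\sum_jH(X^{(n_j)})-H(X\un)=o(n)$. By \eqref{eq:elementary}, its negative part has mean at most $1$. Hence $\EE|\ic_{Z_I}-nw_I|=o(n)$.
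\end{proof}

In the next theorem, the interior is taken in the hyperplane $h_\emptyset=0$.

\begin{thm}\label{thm:ergodic}
Let $h$ be an interior point of the almost entropic cone. Suppose that $\ell=1$ and $k$ is arbitrary, or that $k=\ell=2$. The following are equivalent:
\begin{itemize}
\item[(i)] $w\in\kc(h)$;
\item[(ii)] $w$ is reachable from every stationary ergodic process with profile $h$;
\item[(iii)] $w$ is reachable from every i.i.d.\ process with profile $h$.
\end{itemize}
\end{thm}

Some restriction on $k$ and $\ell$ is necessary, because a time-shared output can be encoded again. Let $k=\ell=4$ and
$$w=\Big(\tfrac12\,h*(1,1,1,1)+\tfrac12\,h*(0,0,1,1)\Big)*\big(\tfrac12,\tfrac12,\tfrac12,\tfrac12\big).$$
This point satisfies (ii), by Proposition \ref{pro:timesharing} and Theorem \ref{thm:universal}(a). If $h_I=1$ for all non-empty $I$, then $w_i=w_{12}=\frac12$ and $w_{13}=w_{14}=w_{34}=1$.

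Suppose that $w\in\kc(h)$, that is, $w_I=\EE\min(1,\sum_{i\in I}\beta_i)$ for a random $\beta\in[0,1]^4$. The equalities $w_1=w_2=w_{12}$ force $\beta_1=\beta_2\in\{0,1\}$. Then $w_{13}=w_{14}=1$ and $\EE\beta_i=\frac12$ force $\beta_3=\beta_4=1-\beta_1$. This gives $w_{34}=\frac12$, a contradiction. By \eqref{eq:conv}, $w\notin\kc(h)$ remains true for all nearby $h$, including interior ones.

We finish with the random walk on $\mathbb Z_8\times\mathbb Z_8$ from \cite[Section 5]{Ku19}. It starts at the origin, and at each step it moves to one of the four neighbours with equal probability. Its profile is $(h_1,h_2,h_{12})=(\frac32,\frac32,2)\ln2$. Both coordinates reveal which moves were horizontal. Hence there is an exceptional encoding into $2^n$ symbols per coordinate whose two outputs are equal and uniform.

Apply first a typical encoding into alphabets of size $\lceil\exp(\frac32n\ln2-n^{2/3})\rceil$. The mean fluctuations are $O(\sqrt n)$, so \eqref{eq:sufficient} holds. The result is rigid and has the same profile. If it is encoded further into $2^n$ symbols per coordinate, then $\EE(\beta_i^g-n\ln2)^+\le1$ by \eqref{eq:elementary}. Therefore the two outputs have mutual information $o(n)$, for every such encoding.

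\section{Two properties of the defect}

First we show that the error in Theorem \ref{thm:oneshot} has the right order, and that a bounded loss cannot replace \eqref{eq:lossyn}. The vector below has $M'(X)=0$ and satisfies \eqref{eq:lossy} with $\eps=D^{-1/2}$.

\begin{pro}\label{pro:sharp}
Let $k=\ell=2$ and fix an integer $D\ge1$. Let $X_1=X_2$ be uniform on $DN$ points, where $|\bc_1|=|\bc_2|=N$ is even. As $N\to\infty$, the proportion of $f\in\ec_2$ with $\Delta(f(X))\ge\ln N/(9\sqrt D)$ tends to one.
\end{pro}

\begin{proof}
Choose $f$ uniformly and put $Y=f(X)$. Fix $S_2\subset\bc_2$ of size $N/2$. Let $s_x=1$ if $f_2(x)\in S_2$, and $s_x=-1$ otherwise. Put $\zeta_y=\sum_{f_1(x)=y}s_x$ and $S_1=\{y:\zeta_y>0\}$. Then
\begin{equation}\label{eq:cov}
\PP(Y_1\in S_1,Y_2\in S_2)-\tfrac12\PP(Y_1\in S_1)=\frac1{2DN}\sum_y\zeta_y^+.
\end{equation}
As a function of $f$, $\zeta_y$ is symmetric, with second moment $D$ and fourth moment at most $4D^2$. By Hölder's inequality, $|\zeta_y|$ has mean at least $\sqrt D/2$. So \eqref{eq:cov} has mean at least $1/(8\sqrt D)$. Changing $f$ at one point changes \eqref{eq:cov} by at most $1/(DN)$, so its variance tends to zero. Also $\PP(Y_2\in S_2)\to\frac12$ in probability. Hence, for a proportion of $f$ tending to one, the indicators $E_i$ of the events $Y_i\in S_i$ have covariance at least $1/(8\sqrt D)-o(1)$.

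The probability that $f_i$ has a fibre with at least $j$ points is at most $ND^j/j!$. We may thus assume that all fibres have at most $\ln N$ points. Then all atoms of $Y_1$, $Y_2$ and $Y$ have probability $N^{-1+o(1)}$.

Let $g_i$ be the identity on $S_i$, and let it send the complement to one new symbol. A single atom contributes at most $1/e$ to an entropy. Therefore $\ic_{g_i(Y_i)}=E_i\ln N+o(\ln N)$ in $L^1$. With $p_i=\EE E_i$, we obtain
\begin{align*}
H(g(Y))&=(p_1+p_2-\EE E_1E_2+o(1))\ln N,\\
\EE(\vH(Y)*\beta^g)_{12}&=(p_1+p_2-p_1p_2+o(1))\ln N.
\end{align*}
The two coefficients differ by the covariance, up to $o(1)$.
\end{proof}

Next we show that the defect also controls encoders with private randomness. We use the strong functional representation lemma of Li and El Gamal \cite[Theorem 1]{LE18}. In nats, it implies the following. Every finite-valued pair $(Y,V)$ can be realized with $V=g(Y,R)$, where $R$ is finite-valued and independent of $Y$, and
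$$\MI(R;Y|V)\le\ln(\MI(Y;V)+1)+4.$$

\begin{pro}\label{pro:channels}
Let $V_1,\dots,V_\ell$ be the outputs of independent channels with inputs $Y_1,\dots,Y_\ell$, and put $V_i=Y_i$ for $i>\ell$. There are independent $\beta_1,\dots,\beta_\ell\ge0$ such that, for all $I$,
$$\Big|H(V_I)-\sum_{i\in I\cap\hat\ell}H(V_i|Y_i)-\EE(\vH(Y)*\beta)_I\Big|\le\Delta(Y)+\sum_{i\le\ell}\big(\ln(H(Y_i)+1)+4\big).$$
\end{pro}

\begin{proof}
Write $V_i=g_i(Y_i,R_i)$ as above, with $Y,R_1,\dots,R_\ell$ independent. For each value of $R$, we have an encoding of $Y$. Averaging over $R$ shows that $H(V_I|R)$ is within $\Delta(Y)$ of $\EE(\vH(Y)*\beta)_I$. The resulting rates $\beta_i$ are independent, because the $R_i$ are.

Put $K=I\cap\hat\ell$. We have
$$H(V_I|R)=H(V_I)-\MI(R_K;V_I),\qquad\sum_{i\in K}H(V_i|Y_i)=\MI(R_K;V_I,Y).$$
So $H(V_I|R)$ exceeds $H(V_I)-\sum_{i\in K}H(V_i|Y_i)$ by $\MI(R_K;Y|V_I)$. This is at most $\sum_{i\in K}\MI(R_i;Y_i|V_i)$, since
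\[
H(R_K|V_I)\le\sum_{i\in K}H(R_i|V_i),\qquad H(R_K|V_I,Y)=\sum_{i\in K}H(R_i|V_i,Y_i).\qedhere
\]
\end{proof}

\section{Proofs of the theorems}
\label{sec:proofs}

We choose $f$ uniformly, so that all values $f_i(x)$ are independent and uniform. The symbols $\PP$ and $\EE$ refer to the source, with $f$ fixed. Expectation over $f$ is denoted by $\mathbf E$.

Theorem \ref{thm:oneshot} needs two lemmas. The first describes the information function after one coordinate is encoded twice.

\begin{lem}\label{lem:step}
Let $X$ and $W$ be random variables, with $X$ taking values in $\ac$. Suppose that $\rho>0$ and $\PP(\PP_X(X)>\rho)\le\eps$. Fix $g:\bc\to\bc$, put $q(z)=|g^{-1}(z)|/|\bc|$, and let $L\ge\ln(1+|\bc|)$ and $t>0$. For a proportion at least $1-e^{-t/\rho}$ of the maps $f:\ac\to\bc$, the variable $Z=g(f(X))$ satisfies
$$\EE\big|\ic_{Z,W}-\min\big(\ic_{X,W},\ \ic_W-\ln q(Z)\big)\big|\le3+\eps L+t.$$
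\end{lem}

\begin{proof}
We write $p$ for probabilities and conditional probabilities of values, and we ignore values of probability zero. Put $\mu=\max(p(X|W),q(Z))$. We have to bound $\EE|\ln(p(Z|W)/\mu)|$. Since $p(Z|W)\ge p(X|W)$, the negative part of the logarithm is at most $\ln^+(q(Z)/p(Z|W))$. Its mean is at most $1$, by \eqref{eq:elementary}.

For the positive part, order $\ac$ linearly and put
$$z_x=g(f(x)),\qquad s(x,w)=\sum_{x'<x,\ z_{x'}=z_x}p(x'|w).$$
Then
\begin{equation}\label{eq:split}
\ln\frac{p(Z|W)}\mu\le\ln\frac{p(Z|W)}{p(X|W)+s(X,W)}+\ln\Big(1+\frac{s(X,W)}{q(Z)}\Big),
\end{equation}
and both terms on the right are non-negative. Fix $z,w$ and put $a=p(z|w)$. Comparison with an integral gives
$$\sum_{x:\,z_x=z}p(x|w)\ln\frac a{p(x|w)+s(x,w)}\le\int_0^a\ln\frac av\,dv=a.$$
So the first term on the right of \eqref{eq:split} has mean at most $1$, for every $f$.

The second term has mean $\sum_xp(x)\xi_x$, where
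$$\xi_x=\sum_wp(w|x)\ln\Big(1+\frac{s(x,w)}{q(z_x)}\Big)\in[0,L].$$
The points with $p(x)>\rho$ contribute at most $\eps L$.

The number $\xi_x$ depends only on the values $f(x')$ with $x'\le x$. Let $\mathbf E_x$ denote expectation given those with $x'<x$. Under this conditioning $z_x$ has law $q$, so
$$\mathbf E_x\frac{s(x,w)}{q(z_x)}=\sum_{x'<x}p(x'|w)\le1.$$
Jensen's inequality gives $\mathbf E_xe^{\xi_x}\le2$. If $p(x)\le\rho$, it then gives $\mathbf E_xe^{\xi_xp(x)/\rho}\le2^{p(x)/\rho}$. Conditioning successively, we get
$$\mathbf E\exp\Big(\frac1\rho\sum_{p(x)\le\rho}p(x)\xi_x\Big)\le2^{1/\rho}.$$
By Markov's inequality, the sum exceeds $\ln2+t$ for a proportion at most $e^{-t/\rho}$ of the maps. Adding the contributions proves the lemma.
\end{proof}

The second lemma shows that the second encoders cannot coordinate their rates. Its proof is a chaining argument of the usual dyadic kind. From now on, $U_1,\dots,U_\ell$ are uniform on $\bc_1,\dots,\bc_\ell$, independent of each other and of $X$.

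\begin{lem}\label{lem:rates}
Assume \eqref{eq:lossy}. Let $\psi:[0,L)^\ell\to\RR$ be non-decreasing and $1$-Lipschitz in each variable. For a proportion at least $1-\ell e^{-2N}$ of $f\in\ec_\ell$, all families of functions $r_i:\bc_i\to[0,L)$ satisfy
$$\big|\EE\psi\big((r_i(f_i(X_i)))_{i\le\ell}\big)-\EE\psi\big((r_i(U_i))_{i\le\ell}\big)\big|\le\ell\big(1+\ell\sqrt{2\ell+1}\big)\eps L.$$
\end{lem}

\begin{proof}
Number the encoded coordinates so that $|\bc_1|\le\dots\le|\bc_\ell|$. Put $Y_j=f_j(X_j)$ and
$$S_i(r)=\EE\psi\big(r_1(Y_1),\dots,r_i(Y_i),r_{i+1}(U_{i+1}),\dots,r_\ell(U_\ell)\big).$$
Fix $i$ and $f_1,\dots,f_{i-1}$. It suffices to show that
$$\sup_r|S_i(r)-S_{i-1}(r)|\le\big(1+\ell\sqrt{2\ell+1}\big)\eps L$$
for all but a proportion $e^{-2|\bc_i|}$ of the maps $f_i$. By conditioning on $U_{i+1},\dots,U_\ell$, we may restrict the supremum to families in which $r_{i+1},\dots,r_\ell$ are constants. For such a family put
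$$\Psi_x(r,y)=\EE\big[\psi\big(r_1(Y_1),\dots,r_{i-1}(Y_{i-1}),r_i(y),r_{i+1},\dots,r_\ell\big)\,\big|\,X_i=x\big].$$
With $p=\PP_{X_i}$,
$$S_i(r)-S_{i-1}(r)=\sum_xp(x)\big(\Psi_x(r,f_i(x))-\EE\Psi_x(r,U_i)\big).$$
As functions of $f_i$, the summands are independent and centred. Let $\rho=\eps^2/|\bc_i|$. By \eqref{eq:lossy}, the points with $p(x)>\rho$ contribute at most $\eps L$ in absolute value. Let $G(r)$ be the sum over the remaining points. These points satisfy $\sum p(x)^2\le\rho$.

Let $r^m$ be the family $r$ rounded down to multiples of $2^{-m}L$. Then $G(r^0)=0$ and $G(r^m)\to G(r)$. The family $r^m$ determines $r^{m-1}$. By the ordering of the alphabets, there are at most $2^{m\ell|\bc_i|}$ possibilities for $r^m$. Moreover,
$$0\le\Psi_x(r^m,y)-\Psi_x(r^{m-1},y)\le\ell2^{-m}L.$$
For a given $r^m$, Hoeffding's inequality shows that
$$|G(r^m)-G(r^{m-1})|\le\eps\ell2^{-m}L\sqrt{m\ell+1}$$
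fails with probability at most $2e^{-2(m\ell+1)|\bc_i|}$. The sum of these probabilities over all $m\ge1$ and all $r^m$ is at most
$$2e^{-2|\bc_i|}\sum_{m\ge1}(2/e^2)^m<e^{-2|\bc_i|}.$$
Finally, $\sum_{m\ge1}2^{-m}\sqrt{m\ell+1}\le\sqrt{2\ell+1}$ by concavity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneshot}]
Put $\eta=\eps L+M'(X)+1$. Implied constants depend only on $k$. Again let $|\bc_1|\le\dots\le|\bc_\ell|$. Only the partitions induced by a second encoding $g$ matter, so we may assume $g_i:\bc_i\to\bc_i$. Put $Y=f(X)$, $Z=g(Y)$ and
\begin{equation}\label{eq:r}
r_i(y)=\ln\frac{|\bc_i|}{|g_i^{-1}(g_i(y))|},\qquad\gamma_i=r_i(Y_i)\in[0,\ln|\bc_i|].
\end{equation}
Let $Z^i=(Z_1,\dots,Z_i,X_{i+1},\dots,X_k)$, so that $Z^0=X$ and $Z^\ell=Z$.

Fix $i\le\ell$, a set $J\subset\hat k\setminus\{i\}$, and the maps $f_1,\dots,f_{i-1}$. For each choice of $g_1,\dots,g_i$, apply Lemma \ref{lem:step} to $X_i$ and $W=Z^{i-1}_J$, with
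$$\rho=\eps^2/|\bc_i|,\qquad t=(\ell+1)\eps^2L.$$
There are at most $e^{\ell L|\bc_i|}$ choices, since the larger alphabets are not yet involved. Each choice excludes a proportion at most $e^{-(\ell+1)L|\bc_i|}$ of the maps $f_i$. Thus, outside a proportion $\ell2^{k-1}e^{-N}$ of $\ec_\ell$, we have
\begin{equation}\label{eq:recursion}
\EE\Big|\ic_{Z^i_{J\cup\{i\}}}-\min\Big(\ic_{Z^{i-1}_{J\cup\{i\}}},\ \ic_{Z^{i-1}_J}+\gamma_i\Big)\Big|=O(\eta)
\end{equation}
for all $g$, $i$ and $J$ simultaneously. Also $Z^i_J=Z^{i-1}_J$.

The random points $u^i=\vH(X)*(\gamma_1,\dots,\gamma_i)$ satisfy the same recursion without error:
$$u^i_{J\cup\{i\}}=\min\big(u^{i-1}_{J\cup\{i\}},\ u^{i-1}_J+\gamma_i\big),\qquad u^i_J=u^{i-1}_J.$$
The numbers $e_i=\max_I\EE|\ic_{Z^i_I}-u^i_I|$ therefore satisfy $e_0=M'(X)$ and $e_i\le2e_{i-1}+O(\eta)$. Hence
\begin{equation}\label{eq:pointwise}
\EE\big|\ic_{Z_I}-(\vH(X)*\gamma)_I\big|=O(\eta)\qquad\text{for all }g\text{ and }I.
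\end{equation}

If $g$ is the identity, then $\gamma$ is the constant $\ln|\bc|$. So \eqref{eq:pointwise} gives $M'(Y)=O(\eta)$ and $\vH(Y)=\vH(X)*\ln|\bc|+O(\eta)$. These are two of the three claims. By \eqref{eq:conv}, the latter implies
\begin{equation}\label{eq:replace}
\vH(Y)*b=\vH(X)*b+O(\eta)\qquad\text{whenever }0\le b\le\ln|\bc|.
\end{equation}

Next use \eqref{eq:recursion} with $J=\emptyset$. By \eqref{eq:lossy}, $\min(\ic_{X_i},\gamma_i)$ differs from $\gamma_i$ with probability at most $\eps$, and then by at most $L$. Thus
\begin{equation}\label{eq:marginal}
\EE|\ic_{Z_i}-\gamma_i|=O(\eta).
\end{equation}

Let $X'$ have independent coordinates, with $X_i'$ distributed as $X_i$. It also satisfies \eqref{eq:lossy}. Put $\gamma_i'=r_i(f_i(X_i'))$. For each $I$, apply Lemma \ref{lem:rates} with $\psi(b)=(\vH(X)*b)_I$ to both $X$ and $X'$. This excludes a further proportion at most $\ell2^{k+1}e^{-2N}$. For the remaining $f$ and all $g$, the lemma and \eqref{eq:pointwise} give
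\begin{equation}\label{eq:uniform}
\vH(Z)=\EE\big[\vH(X)*(r_i(U_i))_{i\le\ell}\big]+O(\eta)=\EE[\vH(X)*\gamma']+O(\eta).
\end{equation}
By \eqref{eq:replace}, we can replace $\vH(X)$ by $\vH(Y)$ in the last expression. Both $\gamma'$ and $\beta^g$ have independent coordinates. By \eqref{eq:marginal}, they can be coupled so that $\EE|\gamma_i'-\beta^g_i|=O(\eta)$ for all $i$. Hence $\vH(Z)=\EE[\vH(Y)*\beta^g]+O(\eta)$ for all $g$, that is, $\Delta(Y)=O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asymptotic}]
By \eqref{eq:lossyn}, condition \eqref{eq:lossy} holds for each fixed $\eps$ and all large $n$. So it holds for large $n$ with some sequence $\eps_n\to0$. Since $L=O(n)$, the error in Theorem \ref{thm:oneshot} is $o(n)$. By \eqref{eq:conv}, $\frac1n\big(\vH(X\un)*\ln|\bc\un|\big)\to h*b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
(a) If $h_i=0$, then $h*b$ does not depend on $b_i$, and we leave the $i$th coordinate unencoded. So assume that $h_i>0$ for all $i\le\ell$. Let $\sigma_n$ be as in \eqref{eq:sigma}. To reach $h*b$ with AEP, apply Theorem \ref{thm:asymptotic} with
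$$|\bc_i\un|=\big\lceil\exp\min\big(nb_i+\sigma_n,\ H(X_i\un)-\sigma_n\big)\big\rceil.$$

To reach $\EE[h*\beta]$, take $|\bc_i|=\lceil\exp(H(X_i\un)-\sigma_n)\rceil$, omitting $n$ from the notation. Then \eqref{eq:sufficient} holds. For large $n$ we can thus choose $f$ that satisfies \eqref{eq:uniform} for all $g$, with $\eta=o(n)$. It remains to find $g_i$ for which $r_i(U_i)/n$ converges in law to $\beta_i$.

The variable $\lfloor\min(n\beta_i,\ln|\bc_i|)\rfloor$ takes $O(n)$ values $j$, with probabilities $p_j$. Split $\bc_i$ into parts whose sizes are within $1$ of $p_j|\bc_i|$. Cut the $j$th part into cells of size $\lceil|\bc_i|e^{-j}n^{-2}\rceil$ and one smaller remainder. Let $g_i$ induce the resulting partition. The remainders cover a fraction at most $2n^{-2}$ of $\bc_i$. On the full cells of the $j$th part, \eqref{eq:r} gives $r_i=j+O(\ln n)$. Since $\frac1n\ln|\bc_i|\to h_i>0$ and $\beta_i\le h_i$, the required convergence follows.

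(b) For a rigid source and any encodings $g=g\un$,
$$\tfrac1n\vH(g(X\un))=\EE[h*(\beta^g/n)]+o(1).$$
Truncating the $i$th rate at $h_i$ changes neither the convolution nor the independence of the rates. So the expectation belongs to the closed set $\cc(h)$. If $w$ is reached with AEP, then \eqref{eq:flat} gives $w=h*(w_1,\dots,w_\ell)$.

The final assertions follow because, by Corollary \ref{cor:dense}, a rigid source with profile $h$ exists.
\end{proof}

For Theorem \ref{thm:ergodic}, we have to control encodings of arbitrarily many copies of a vector with small defect. We use the standard chain-rule method for passing from one copy to many, see \cite{CK11}. We also use the theorem of Matúš that every interior point of the almost entropic cone is entropic \cite[Theorem 1]{Ma07}.

\begin{pro}\label{pro:memoryless}
Let $\ell=1$, let $h$ be an interior point of the almost entropic cone, and let $\delta>0$. There is an i.i.d.\ process with profile $h$ such that, for every $n$ and every encoding of its first $n$ symbols, the entropy profile of the output divided by $n$ is within $\delta$ of $\kc(h)$.
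\end{pro}

\begin{proof}
Throughout, $J\subset\{2,\dots,k\}$ and $c_J=h_{J\cup\{1\}}-h_J$. The points of $\kc(h)$ are those of the form
\begin{equation}\label{eq:K}
w_J=h_J,\qquad w_{J\cup\{1\}}=h_J+\EE\min(\beta,c_J),
\end{equation}
for a random $\beta\ge0$. Let $0=a_0<a_1<\dots<a_p=h_1$ list zero and the distinct values $c_J$.

\emph{Step 1: one copy.} Take $m$ independent copies of a vector $X$ with $\vH(X)=h$. Adjoin new unencoded coordinates $T_0,\dots,T_p$, where $T_j$ consists of the first $\lfloor m(1-a_j/h_1)\rfloor$ copies of $X_1$. Thus $T_{j+1}$ is a function of $T_j$. This gives a source indexed by $m$, with mean fluctuations $O(\sqrt m)$.

Corollary \ref{cor:dense} changes its first coordinate and yields a rigid source $(Y,T)$, where $Y=(Y_i)_{i\le k}$. We have $\vH(Y)/m\to h$ and
$$H(Y_1|Y_J)=mc_J+o(m),\qquad H(Y_1|T_j)=ma_j+o(m).$$
All error terms below refer to $m\to\infty$. They are uniform in the channels, the encodings and the number of copies.

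Let $V$ be the output of a channel with input $Y_1$. By Proposition \ref{pro:channels}, there is a concave function $F(c)=\EE\min(\beta,c)$ such that
$$\MI(V;Y_1|Y_J)=mF(c_J)+o(m),\qquad\MI(V;Y_1|T_j)=mF(a_j)+o(m).$$
For $W=Y_J$ or $W=T_j$ we have $\MI(V;W)=\MI(V;Y_1)-\MI(V;Y_1|W)$. Consequently,
\begin{align}
\MI(V;Y_J)&=\MI(V;T_j)+o(m)&&\text{if }c_J=a_j,\label{eq:equal}\\
\MI(V;T_j|T_{j+1})&\le\lambda_j\,\MI(V;T_{j-1}|T_{j+1})+o(m)&&\text{if }0<j<p,\label{eq:concave}
\end{align}
where $\lambda_j=(a_{j+1}-a_j)/(a_{j+1}-a_{j-1})$. The second relation expresses the concavity of $F$.

\emph{Step 2: many copies.} Take $n$ independent copies of $(Y,T)$. For a component $W$, write $W(t)$ for its $t$th copy, $W^n$ for all its copies, and $W^{<t}$ and $W^{>t}$ for the earlier and later ones. Let $Z=g_1(Y_1^n)$ and $\phi_j=H(Z|T_j^n)/(mn)$. Each variable $V_t$ below is a function of $Y_1(t)$ and of the copies other than the $t$th. It is therefore the output of a channel with input $Y_1(t)$.

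With $V_t=(Z,Y_J^{<t},T_j^{>t})$, telescoping gives
$$\MI(Z;Y_J^n)-\MI(Z;T_j^n)=\sum_t\big(\MI(V_t;Y_J(t))-\MI(V_t;T_j(t))\big).$$
By \eqref{eq:equal},
\begin{equation}\label{eq:equaln}
H(Z|Y_J^n)/(mn)=\phi_j+o(1)\qquad\text{if }c_J=a_j.
\end{equation}

With $V_t=(Z,T_{j-1}^{<t},T_{j+1}^{>t})$, the chain rule gives
\begin{align*}
\MI(Z;T_{j-1}^n|T_{j+1}^n)&=\sum_t\MI(V_t;T_{j-1}(t)|T_{j+1}(t)),\\
\MI(Z;T_j^n|T_{j+1}^n)&=\sum_t\MI(Z,T_j^{<t},T_{j+1}^{>t};T_j(t)|T_{j+1}(t))\le\sum_t\MI(V_t;T_j(t)|T_{j+1}(t)).
\end{align*}
By \eqref{eq:concave},
$$\phi_{j+1}-\phi_j\le\lambda_j(\phi_{j+1}-\phi_{j-1})+o(1).$$
We also have $0\le\phi_0\le H(Y_1|T_0)/m=o(1)$ and
$$0\le\phi_{j+1}-\phi_j\le H(T_j|T_{j+1})/m=a_{j+1}-a_j+o(1).$$

Consider any limit point of the bounded vectors $(\phi_j)$ as $m\to\infty$, with $n$ and $g_1$ varying arbitrarily. It has $\phi_0=0$, and its slopes $s_j=(\phi_j-\phi_{j-1})/(a_j-a_{j-1})$ satisfy $1\ge s_1\ge\dots\ge s_p\ge0$. Hence $\phi_j=\EE\min(\beta,a_j)$, where $\beta$ takes the values $a_0,\dots,a_p$ and $\PP(\beta\ge a_j)=s_j$ for $j\ge1$. By \eqref{eq:K} and \eqref{eq:equaln}, the distance of $\vH(g(Y^n))/(mn)$ from $\kc(h)$ is $o(1)$, uniformly in $n$ and $g$.

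\emph{Step 3: the exact profile.} Fix $0<\theta<1$. Let $E$ be an independent bit with $\PP(E=1)=(1-\theta)/m$. Let $\bar Y=Y$ if $E=1$, and let all coordinates of $\bar Y$ be a new blank symbol otherwise. Then $H(E)\to0$ and $\vH(\bar Y)\to(1-\theta)h$. So $h-\vH(\bar Y)$ tends to the interior point $\theta h$. For large $m$ it equals $\vH(X')$ for some vector $X'$, which we take independent of $(Y,E)$. The i.i.d.\ process with symbol $((\bar Y_i,X_i'))_{i\le k}$ has profile exactly $h$.

Encode its first $n$ symbols, and condition on all copies of $E$ and $X'$. This changes each entropy by at most $n(\theta h_{\hat k}+o(1))$. Under the conditioning, we have an encoding of $\nu$ independent copies of $Y$, where $\nu$ is the number of non-blank symbols. By Step 2, its profile is $m\nu(\kappa+o(1))$ for some $\kappa\in\kc(h)$.

Now $\EE m\nu=(1-\theta)n$ and $\kc(h)$ is convex. So the average conditional profile, divided by $n$, is within $o(1)$ of $(1-\theta)\kc(h)$. The normalized profile of the output is therefore within $2\theta h_{\hat k}+o(1)$ of $\kc(h)$. Choose $\theta$ small and then $m$ large.
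\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
Proposition \ref{pro:timesharing} shows that (i) implies (ii), and (ii) clearly implies (iii). For $\ell=1$, (iii) implies (i) by Proposition \ref{pro:memoryless}, because $\kc(h)$ is closed.

Let $k=\ell=2$ and assume (iii). Write $\mu(u)=u_1+u_2-u_{12}$. If only the first coordinate is encoded, with a rate $b\le h_1$, then
$$\mu(h*b)=(b-h_1+\mu(h))^+\le\mu(h)\,b/h_1.$$
So the linear inequality $\mu(u)\le\mu(h)u_1/h_1$ holds on the convex hull of these convolutions. For the process of Proposition \ref{pro:memoryless}, the outputs $Z_1,Z_2$ of any encoding of both coordinates therefore satisfy
$$\MI(Z_1;Z_2)\le\MI(Z_1;X_2\un)\le\mu(h)H(Z_1)/h_1+4\delta n.$$
Since $\delta$ is arbitrary, $\mu(w)\le\mu(h)w_1/h_1$. The same argument applies to the second coordinate. Together with the trivial bounds, we get $0\le w_i\le h_i$ and
$$(w_1+w_2-h_{12})^+\le\mu(w)\le\mu(h)\min(w_1/h_1,\ w_2/h_2).$$

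For fixed $w_1$ and $w_2$, these inequalities define a segment. Its lower end is $h*(w_1,w_2)$. Its upper end is $\EE[h*\beta]$, where $\beta_i=h_i$ if $U\le w_i/h_i$ and $\beta_i=0$ otherwise, for one variable $U$ uniform on $[0,1]$. Both ends lie in $\kc(h)$, and hence so does $w$.
\end{proof}

\end{document}
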